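# Quantum mechanical data assimilation at the Heisenberg limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accuracy over an infinite time horizon is established for finite-rank quantum mechanical data assimilation (QMDA) of every ergodic system with pure point spectrum. The filter runs without restarts or added diffusion, and its observation kernel may have any width exceeding that of the noise. On average over the width, its long-time error is within a constant factor of the error of an optimal wave packet centered on the true state. For quasiperiodic flows on the $d$-torus, a filter of dimension $D$ thereby attains mean square error $O(D^{-2/d})$. This order is optimal among all quantum filters, while every classical filter with a $D$-state Markov forecast model has error at least of order $D^{-2/(d+1)}$. For harmonic oscillators in Gaussian noise, accuracy is proved for each admissible width, including the Bayesian one, from every initial state, and with finite training data. For kernels narrower than the noise, the error can fail to vanish as $D\to\infty$. The upper bounds use potential theory in a complexified measurement strength.

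## I. Introduction

A sequential data assimilation scheme is meant to run indefinitely at a fixed cost per cycle. The basic question about it is therefore whether it stays near the true state when the resolution is held fixed and the number of cycles grows without bound.

Giannakis [1] introduced a scheme, QMDA, whose state is a density operator on the $L^2$ space of an invariant measure. The Koopman operator performs the forecast, a quantum measurement performs the analysis, and both are compressed to a finite-dimensional subspace. Freeman et al. [2] extended the analysis step to kernel functions of vector-valued observations; see [3, 4] for recent accounts. To our knowledge, the published convergence theorems for QMDA all concern a fixed number of cycles. The experiments in [1] show the filter locking on to a circle rotation, but filter accuracy is explicitly left open there. A related question is whether noncommutative compression, which is valued for preserving positivity [2, 3], yields an accuracy that positive classical discretizations cannot reach.

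The usual tools do not apply directly. Long-time results for classical filters rely on contraction of the dynamics toward the observations [5, 6], on mixing of a random signal [7], or on invariant cones of positive functions [8]. A rotation neither contracts nor mixes, and the compressed measurement operators do not preserve positive wavefunctions. Moreover, the exact posterior keeps narrowing, so it eventually becomes unresolved in any fixed subspace. From then on, the filter is governed by a long product of noncommuting Toeplitz matrices, and one must rule out destructive interference at the true state.

In this paper we answer both questions for systems with pure point spectrum. The main idea is to make the measurement strength complex. The logarithmic loss of norm of the wavefunction is then a nonnegative superharmonic function. Its slope at zero strength can be computed, and that slope controls the loss at finite strength. The use of subharmonicity to bound matrix products from below is due to Herman [9]; see also Sorets and Spencer [10]. The closest precedent for comparing a product with its weak-coupling limit is the multivariate Golden–Thompson inequality of Sutter, Berta, and Tomamichel [11]. The supermartingale property of tempered likelihoods, which we also use, is familiar in Bayesian asymptotics [12].

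Section II describes the filter, and Section III states the main theorem. Section IV applies it to rotations and gives the quantum and classical lower bounds. Section V treats harmonic oscillators. Sections VI and VII contain a discussion and conclusions. The proofs are in Appendices A–D.

## II. Finite-rank formulation of QMDA

By the Halmos–von Neumann theorem, an ergodic map with pure point spectrum may be taken to be a rotation $x\mapsto x+\alpha$ of a compact metrizable abelian group $G$ with Haar probability measure $\mu$. The eigenfunctions of the Koopman operator $Uf=f(\cdot+\alpha)$ are the characters of $G$.

Let $\Gamma_1\subset\Gamma_2\subset\cdots$ be finite sets of characters that contain the constant $1$ and exhaust the dual group. We write $H_L$ for the span of $\Gamma_L$, $D$ for its dimension, and $\Pi_L$ for the orthogonal projection onto it. The compression of multiplication by $f$ is the operator $T(f)=\Pi_Lf\,\Pi_L$ on $H_L$.

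The true state is $x_n=x_0+n\alpha$, with $x_0$ distributed according to $\mu$. The observations are
$$y_n=h(x_n)+\xi_n ,$$
where $h:G\to\mathbb R^m$ is measurable and $|h(x)-h(x')|^2\le B$ for all $x,x'$. The errors $\xi_n$ are i.i.d., independent of $x_0$, and sub-Gaussian:
$$\mathbb E\,e^{z\cdot\xi_n}\le e^{\sigma^2|z|^2/2},\qquad z\in\mathbb R^m .$$
Noise-free observations are allowed, with $\sigma=0$ and $\sigma^{-2}=\infty$.

The analysis step uses the Gaussian kernel $e^{-\beta|y-h|^2/2}$, and we call $\beta>0$ the *measurement strength*. We compress the square root of the kernel, which for an indicator kernel would give exactly the rule in [1]. Starting from the stationary state, the density operator remains the projection along a single wavefunction:
$$\psi_0=1,\qquad \psi_n=T\big(e^{-\beta|y_n-h|^2/4}\big)\,U^*\psi_{n-1}. \tag{1}$$
These matrices are invertible, so $\psi_n\neq0$. For Gaussian noise and $\beta=\sigma^{-2}$, the uncompressed version of (1) is Bayes' rule. Taking $\beta<\sigma^{-2}$ amounts to inflating the observation error variance.

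We measure skill by the mean square error of the whole forecast distribution of $h$:
$$e_n=\frac{\int|h-h(x_n)|^2\,|U^*\psi_{n-1}|^2\,d\mu}{\|\psi_{n-1}\|^2},\qquad
\mathcal E_L(\beta)=\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\mathbb E\,e_n .$$
The long-time limit is taken at fixed $L$.

## III. Accuracy over an infinite horizon

Suppose that an oracle knows $x_n$ and reports the wavefunction $v(\cdot-x_n)$, for a fixed unit vector $v\in H_L$. Its mean error is $\int K|v|^2d\mu$, where
$$K(u)=\int|h(x+u)-h(x)|^2\,d\mu(x).$$

Call $\gamma,\gamma'\in\Gamma_L$ adjacent if $\hat h(\gamma\overline{\gamma'})\ne0$. Let $H_L^0$ be the span of the connected component of $1$ in this graph, and put
$$\lambda_L=\min\Big\{\int K|v|^2\,d\mu:\ v\in H_L^0,\ \|v\|=1\Big\}.$$
When the graph is connected, $\lambda_L$ is the least eigenvalue of $T(K)$, and hence the error of the best such oracle.

**Theorem 1.** *In the setting of Section II, $\lambda_L\to0$ as $L\to\infty$, and the following hold.*

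*(i) For every compact interval $I\subset(0,\sigma^{-2})$ there is a constant $C$, depending only on $I$, $\sigma$, and $B$, such that for every $L$,*
$$\int_I\mathcal E_L(\beta)\,d\beta\le C\lambda_L .$$

*(ii) For all $\beta\in(0,\sigma^{-2})$ outside a set of Hausdorff dimension zero, $\mathcal E_L(\beta)=O(\lambda_L\log L)$.*

The theorem needs no smoothness of $h$ and no arithmetic condition on $\alpha$. Its constant is independent of the group, the resolution, and the dimension of the observations. The strength $\beta$ is chosen once and never changes during assimilation.

The proof considers the expected loss of log-norm $F_N(\beta)$ of $\psi_N$, measured relative to the kernel evaluated along the true trajectory. This function has three properties:

1. For real $\beta<\sigma^{-2}$, it dominates the accumulated error.
2. It is nonnegative and superharmonic for $0<\operatorname{Re}\beta<\sigma^{-2}$.
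3. At $\beta=t/N$, the noncommuting factors average out, and $F_N$ is about $t\lambda_L/2$ for large $t$.

A nonnegative superharmonic function with small slope at one boundary point is small at most interior points. This gives the theorem.

## IV. Application to rotations of the circle and torus

Let $G=\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, and let $H_L$ be spanned by the modes $e^{ik\cdot x}$ with $\max_j|k_j|\le L$. Thus $D=(2L+1)^d$.

### A. Binned observations of the circle rotation

Suppose that the circle is divided into $S\ge2$ arcs $M_i$, and that we observe without noise which arc contains $x_n$. The first example in [1] has $S=2$. Take $h=(1_{M_1},\dots,1_{M_S})$ and $E_i=T(1_{M_i})$. The analysis matrix in (1) becomes
$$E_i+\varepsilon(\mathrm{Id}-E_i),\qquad \varepsilon=e^{-\beta/2}.$$
It differs from the matrix $E_i$ of [1] by at most $\varepsilon$ in norm. The forecast probability assigned to the wrong arcs is $e_n/2$.

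**Corollary 2.** *There is an absolute constant $C$ such that, for every irrational rotation and all $b\ge1$ and $L\ge1$,*
$$\frac1b\int_b^{2b}\mathcal E_L(\beta)\,d\beta\le\frac{CbS}{L}.$$

At fixed $S$, the error tends to zero whenever $b=o(L)$. Thus the softening of the projectors can be almost exponentially small in $L$.

### B. Estimation of the state

Consider now a flow $x(t)=x_0+t\omega$, observed at integer times, whose time-one map is ergodic. For $n\le t<n+1$, the wavefunction is $\psi_n(\cdot-(t-n)\omega)$. Let $\pi_t$ be the probability measure with density proportional to its squared modulus, and define
$$r(t)=\int\operatorname{dist}(x,x(t))^2\,\pi_t(dx),\qquad
\mathcal R_L(\beta)=\limsup_{N\to\infty}\frac1N\int_0^N\mathbb E\,r(t)\,dt .$$

We assume that finitely many delay coordinates determine the state. That is, for some $Q$ and $c>0$,
$$\sum_{j=1}^Q|h(x+j\omega)-h(x'+j\omega)|^2\ge c\operatorname{dist}(x,x')^2\quad\text{for all }x,x'. \tag{2}$$
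The observable $h=\cos x$ studied in [1] satisfies (2) with $Q=2$.

**Theorem 3.** *Let $h$ be Lipschitz and satisfy (2). For every compact interval $I\subset(0,\sigma^{-2})$ there is a constant $C$, independent of $L$, such that*
$$\int_I\mathcal R_L(\beta)\,d\beta\le CD^{-2/d}.$$
*Outside a set of $\beta\in(0,\sigma^{-2})$ of Hausdorff dimension zero, $\mathcal R_L(\beta)=O(D^{-2/d}\log D)$.*

### C. Lower bounds for quantum and classical filters

By a *quantum filter of dimension $D$* we mean any rule with output $\pi_t=\operatorname{tr}(\rho_tE(\cdot))$. Here $\rho_t$ is a density matrix on $\mathbb C^D$, and $E$ is a fixed positive operator-valued measure on $\mathbb T^d$.

By a *classical filter of dimension $D$* we mean a rule with output $\pi_t=\sum_{i=1}^Dp_i(t)\nu_i$. Here the $\nu_i$ are fixed probability measures, and between observations the probability vector $p(t)$ evolves under a fixed Markov generator. This covers autonomous linear discretizations of the Liouville equation that preserve positivity and mass.

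In both definitions the analysis step is arbitrary. It may even use the true state.

**Theorem 4.** *There is a constant $c=c(d,\omega)>0$ such that, for every integer $n\ge0$:*

*(i) every quantum filter of dimension $D$ has $\int_n^{n+1}\mathbb E\,r(t)\,dt\ge cD^{-2/d}$;*

*(ii) every classical filter of dimension $D$ has $\int_n^{n+1}\mathbb E\,r(t)\,dt\ge cD^{-2/(d+1)}$.*

Hence the order $D^{-2/d}$ in Theorem 3 is optimal. On the circle it is $D^{-2}$, the Heisenberg limit of phase estimation [13]. To reach the same error, a classical filter needs at least a constant multiple of $D^2$ states, while (1) stores $D$ coefficients.

## V. Application to harmonic oscillators

Take $h(x)=(\cos x_j,\sin x_j)_{j=1}^d$, and let the noise be Gaussian with covariance $\sigma^2\mathrm{Id}$, $\sigma>0$. This describes $d$ oscillators of known amplitude whose positions and momenta are observed. Here the exceptional values of $\beta$ can be removed, because a small change of $\beta$ is equivalent to a small change in the law of the observations.

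**Theorem 5.** *Fix $0<\beta\le\sigma^{-2}$. There is a constant $C=C(d,\sigma,\beta)$ such that, for every $L\ge2$, every $x_0$, and every nonzero initial wavefunction $\psi_0\in H_L$,*
$$\frac1{N_L}\int_0^{N_L}\mathbb E\,r(t)\,dt\le
\begin{cases}CL^{-2}\log L,&\beta<\sigma^{-2},\\[2pt] C(L^{-1}\log L)^{1/2},&\beta=\sigma^{-2},\end{cases}$$
*where $N_L=L^{10}+6dL$. The same bound holds on every later window of $N_L$ cycles, and therefore for $\mathcal R_L(\beta)$.*

Uniformity in $\psi_0$ has a consequence for data-driven implementations. At fixed $L$, replace $U|_{H_L}$ and $T$ by approximations that converge as the training set grows, as in [1, 2]. We require the approximations of $T$ to be positive and unital, and to converge on each continuous function. Then *for all sufficiently large training sets, the bounds of Theorem 5 hold on all windows, with $2C$ in place of $C$.* This is proved in Appendix D.

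Without compression, the filter for this model concentrates on the true state for every $\beta>0$, by the law of large numbers. At finite rank, some upper restriction on $\beta$ is necessary.

**Proposition 6.** *For $d=1$, there are arbitrarily large $\sigma$ such that $\beta=1/\sigma$ gives $\limsup_{L\to\infty}\mathcal E_L(\beta)>0$.*

Thus the limits of long time and high resolution can fail to commute even when the forecast step is exact.

## VI. Discussion

Quantum models are known to save memory in the simulation of stochastic processes [14, 15], and quantum clocks can be quadratically more precise than classical clocks of the same dimension [16]. Theorem 4(ii) is a bound of the latter type. Its proof adapts the quadratic variation argument of Aldous and Shepp [17]. The main new point is the upper bound: the plain compression (1), started without any knowledge of the state, sustains the optimal order of accuracy while assimilating noisy data indefinitely.

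The classical lower bound concerns fixed linear discretizations of the flow, judged at all times. It does not apply to Kalman or particle filters, whose representations move with the estimate.

Three cases are not settled here. First, the general results allow exceptional strengths, and Corollary 2 does not include the exact projective update $\varepsilon=0$. Second, we do not claim that the rate at $\beta=\sigma^{-2}$ is sharp. Third, Proposition 6 does not locate the strength at which accuracy first fails.

## VII. Conclusions

For systems with pure point spectrum and typical admissible kernel widths, the long-time error of QMDA is controlled by the ground state energy of a single Toeplitz matrix. On tori, this gives the best order available to any quantum filter of the same dimension, and a strictly better order than any classical Markov forecast model allows. The proof uses the invariance of $H_L$ under the Koopman operator, so it makes no assertion about mixing systems such as the Lorenz example in [1].

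## Appendix A: An estimate for superharmonic functions

For a probability measure $\nu$ on the unit disc, put
$$A(\nu)=\sup_{|\zeta|\le1}\int\log\frac2{|w-\zeta|}\,d\nu(w).$$
Suppose that $\nu$ gives mass at most $Mr^\kappa$ to every disc of radius $r$, where $M\ge1$. Then
$$A(\nu)\le\log2+\int_0^\infty\min(1,Me^{-\kappa s})\,ds=\log2+\frac{1+\log M}{\kappa}. \tag{A1}$$
In particular, the uniform measure on a real interval of length $\delta\le1$ has $A(\nu)\le C+\log(1/\delta)$.

**Lemma 7.** *If $F\ge0$ is superharmonic in the unit disc and $|w_0|<1$, then*
$$\int(1-|w|)F(w)\,d\nu(w)\le16\,\big(2+A(\nu)\big)\frac{F(w_0)}{1-|w_0|^2}.$$

*Proof.* We may assume $F(w_0)<\infty$. By the Riesz and Herglotz representation theorems [18], $F$ is the sum of a Green potential and a Poisson integral of positive measures. Thus $F(w)=\int k(w,\zeta)\,d\tau(\zeta)$ for a positive measure $\tau$ on the closed disc, where
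$$k(w,\zeta)=\frac{2}{1-|\zeta|^2}\log\left|\frac{1-\bar\zeta w}{w-\zeta}\right|\quad(|\zeta|<1),\qquad
k(w,\zeta)=\frac{1-|w|^2}{|w-\zeta|^2}\quad(|\zeta|=1).$$
The identity $|1-\bar\zeta w|^2-|w-\zeta|^2=(1-|w|^2)(1-|\zeta|^2)$, together with $1-1/s\le\log s\le s-1$, gives
$$\frac{1-|w|^2}4\le k(w,\zeta)\le\frac{1-|w|^2}{|w-\zeta|^2}.$$
By the lower bound, the mass of $\tau$ is at most $4F(w_0)/(1-|w_0|^2)$.

If $1-|\zeta|\le(1-|w|)/2$, the upper bound gives $(1-|w|)k\le8$. Otherwise, the definition gives $(1-|w|)k\le4\log(2/|w-\zeta|)$. Integrating against $\nu$ and $\tau$ proves the lemma. ∎

## Appendix B: Proofs of the accuracy bounds

### 1. The moving frame

Set
$$\Delta_n(u)=h(x_n+u)-h(x_n),\qquad V_n=\tfrac12|\Delta_n|^2-\xi_n\cdot\Delta_n .$$
For complex $\beta$ and a unit vector $\varphi_0\in H_L$, define
$$\varphi_n=T(e^{-\beta V_n/2})\varphi_{n-1},\qquad F_N(\beta)=-\mathbb E\log\|\varphi_N\|^2 .$$
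Translations commute with $\Pi_L$, and $|y_n-h(x_n+u)|^2=2V_n(u)+|\xi_n|^2$. Hence, for real $\beta$ and $\varphi_0=\psi_0(x_0+\cdot)/\|\psi_0\|$, the vector $\varphi_n$ is a positive multiple of $\psi_n(x_n+\cdot)$. Writing $\hat\varphi_n=\varphi_n/\|\varphi_n\|$, we have
$$e_n=\int|\Delta_n|^2|\hat\varphi_{n-1}|^2\,d\mu .$$

We also have $\|V_n\|_\infty\le C(1+|\xi_n|)$ and
$$\log\|\varphi_N\|^2\le|\beta|\sum_{n\le N}\|V_n\|_\infty . \tag{B1}$$
For real $\beta$, the same bound holds for the absolute value of the left side, because $T(f)\ge\inf f$.

Since $\varphi_N$ is entire in $\beta$, the function $-\log\|\varphi_N\|^2$ is superharmonic. By (B1) and the theorems of Fatou and Tonelli, $F_N$ is superharmonic too. It is finite on the real axis.

Let $b=\operatorname{Re}\beta\ge0$ and $a=b(1-b\sigma^2)/2$. Let $\mathcal F_n$ be generated by $x_0,\xi_1,\dots,\xi_n$. Since $\Pi_L$ is a contraction, the sub-Gaussian assumption gives
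$$\mathbb E\big[\|\varphi_n\|^2\mid\mathcal F_{n-1}\big]\le\int e^{-a|\Delta_n|^2}|\varphi_{n-1}|^2\,d\mu . \tag{B2}$$
For $b\le\sigma^{-2}$ we have $a\ge0$. Then $\mathbb E\|\varphi_N\|^2\le1$, so $F_N(\beta)\ge0$ by Jensen's inequality.

For real $\beta\in(0,\sigma^{-2})$, apply conditional Jensen to (B2). Using $-\log s\ge1-s$ and $1-e^{-s}\ge s/(1+s)$, and summing over $n$, we obtain
$$F_N(\beta)\ge\frac a{1+aB}\sum_{n=1}^N\mathbb E\,e_n . \tag{B3}$$

### 2. The limit of weak measurements

Take $\varphi_0=1$, and fix $L$ and $t>0$. We claim that
$$\lim_{N\to\infty}F_N(t/N)=-\log\big\|e^{-tT(K)/4}1\big\|^2\le\frac{t\lambda_L}2+C_L , \tag{B4}$$
where $C_L$ is independent of $t$.

Almost surely, $N^{-1}\sum_{n\le N}T(V_n)\to T(K)/2$. This follows from Birkhoff's theorem for the quadratic part of $V_n$ and from the martingale law of large numbers for the noise part. The averages of $\|V_n\|_\infty$ and $\|V_n\|_\infty^2$ are asymptotically bounded by deterministic constants.

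Split $\{1,\dots,N\}$ into $J$ consecutive blocks of asymptotically equal length, and expand the product over each block at $\beta=t/N$. The result is
$$\mathrm{Id}-\frac{t}{4J}T(K)+O(J^{-2})+o(1)\qquad(N\to\infty).$$
Letting $N\to\infty$ and then $J\to\infty$ shows that $\varphi_N\to e^{-tT(K)/4}1$ almost surely. The two-sided form of (B1) gives uniform integrability, and hence the equality in (B4).

For the inequality, Parseval's identity gives
$$K=\sum_\gamma|\hat h(\gamma)|^2(2-\gamma-\bar\gamma).$$
Thus $T(K)$ has nonpositive off-diagonal entries in the character basis, preserves $H_L^0$, and is irreducible there. By the Perron–Frobenius theorem, its unit eigenvector $v_L\in H_L^0$ with eigenvalue $\lambda_L$ can be chosen to have positive coefficients. We may therefore take $C_L=-\log|\langle v_L,1\rangle|^2$.

### 3. Proof of Theorem 1

The union of the spaces $H_L^0$ is spanned by the subgroup of characters generated by the support of $\hat h$. It is therefore dense in $L^2$ of the corresponding quotient of $G$. The function $K$ is continuous on that quotient, by continuity of translation in $L^2$, and vanishes at zero. Hence $\lambda_L\to0$.

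Choose a finite $\beta_0\le\sigma^{-2}$. Map the disc with diameter $(0,\beta_0)$ to the unit disc by $w=1-2\beta/\beta_0$. We regard a probability measure $\nu$ on $(0,\beta_0)$ as a measure in the variable $w$.

Apply Lemma 7 to $F_N$ at $w_0=1-2t/(N\beta_0)$, where $1-w_0^2\sim4t/(N\beta_0)$. By (B4),
$$\limsup_{N\to\infty}\int(1-|w|)\frac{F_N}N\,d\nu\le4\beta_0\big(2+A(\nu)\big)\Big(\frac{\lambda_L}2+\frac{C_L}t\Big).$$
We may now let $t\to\infty$.

For each real $\beta$, the matrices $T(e^{-\beta V_n/2})$ form a stationary sequence, and the logarithms of their norms and inverse norms are integrable. By Oseledets' theorem [19], $N^{-1}\log\|\varphi_N\|$ therefore converges almost surely. Uniform integrability shows that $F_N(\beta)/N$ converges. Fatou's lemma and (B3) then give
$$\int(1-|w|)\frac a{1+aB}\,\mathcal E_L(\beta)\,d\nu\le2\beta_0\big(2+A(\nu)\big)\lambda_L . \tag{B5}$$
Taking $\beta_0=\min(2\max I,\sigma^{-2})$ and $\nu$ uniform on $I$ proves (i).

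For (ii), suppose that the exceptional set, which is Borel, has positive dimension in some $I$. By Frostman's lemma [20], it carries a probability measure $\nu$ that gives mass at most $Mr^\kappa$ to discs of radius $r$, for some $\kappa>0$.

Let $Z=\{\beta\in I:\mathcal E_L(\beta)>R\lambda_L\}$. If $\nu(Z)>0$, apply (B5) and (A1) to $\nu$ conditioned on $Z$. This gives $R\le C(1+\log(1/\nu(Z)))$, or
$$\nu(Z)\le e^{1-R/C},$$
with $C$ independent of $L$. With $R=2C\log L$, the Borel–Cantelli lemma shows that $\nu$-almost every $\beta$ is not exceptional. This is a contradiction. ∎

### 4. Proofs of Corollary 2 and Theorem 3

Let $v\in H_L$ be the unit vector whose Fourier coefficients are proportional to $\prod_j\cos\frac{\pi k_j}{2L+2}$. It is the ground state of the discrete Dirichlet Laplacian, so
$$\int\sum_j(2-2\cos u_j)\,|v|^2\,d\mu=2d\Big(1-\cos\frac\pi{2L+2}\Big).$$
Consequently,
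$$\int\operatorname{dist}(u,0)^2|v|^2\,d\mu\le CL^{-2}. \tag{B6}$$

*Corollary 2.* The indicator of a proper arc has a nonzero first Fourier coefficient, so $H_L^0=H_L$. Also $K(u)\le CS\operatorname{dist}(u,0)$. By (B6) and Cauchy–Schwarz, $\lambda_L\le CS/L$.

Apply (B5) with $\beta_0=4b$ and $\nu$ uniform on $[b,2b]$. Here $0\le w\le1/2$, $a\ge1/2$, $B=2$, and $A(\nu)$ is an absolute constant. ∎

*Theorem 3.* By (2), no nonzero translation preserves $h$, so the support of $\hat h$ generates $\mathbb Z^d$. Write each coordinate vector as a finite sum of elements of this symmetric set. It follows that $H_L^0\supset H_{L-L_0}$ for a fixed $L_0$ and all $L>L_0$. Since $K(u)\le C\operatorname{dist}(u,0)^2$, (B6) gives $\lambda_L\le CL^{-2}$.

It remains to show that $\mathcal R_L\le C\mathcal E_L$. On $[n,n+1)$, the error $r(t)$ equals
$$r_n=\int\operatorname{dist}(u,0)^2|\hat\varphi_n|^2\,d\mu .$$
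By (2) and the triangle inequality,
$$r_n\le C\sum_{j=1}^Q\Big(e_{n+j}+\|\hat\varphi_{n+j-1}-\hat\varphi_n\|^2\Big).$$
Moreover,
$$\|\hat\varphi_k-\hat\varphi_{k-1}\|\le2\|(e^{-\beta V_k/2}-1)\hat\varphi_{k-1}\|.$$
Conditionally on $\mathcal F_{k-1}$, we have $\mathbb Ee^{-\beta V_k}\le1$, and Jensen's inequality gives $\mathbb Ee^{-\beta V_k/2}\ge e^{-\beta|\Delta_k|^2/4}$. Therefore the conditional mean of $(e^{-\beta V_k/2}-1)^2$ is at most $\beta|\Delta_k|^2/2$, and
$$\mathbb E\|\hat\varphi_k-\hat\varphi_{k-1}\|^2\le2\beta\,\mathbb E\,e_k .$$
Hence $\mathbb E\,r_n\le C\sum_{j=1}^Q\mathbb E\,e_{n+j}$, and Theorem 1 completes the proof. ∎

## Appendix C: Proof of the lower bounds

We prove Theorem 4.

*(i)* Let $O(x,s)$ be the ball of radius $s$ about $x$. Since $\rho_t\le\mathrm{Id}$ and $x(t)$ has law $\mu$,
$$\mathbb E\,\pi_t\big(O(x(t),s)\big)\le\int\operatorname{tr}E\big(O(x,s)\big)\,d\mu(x)=D\,\mu\big(O(0,s)\big).$$
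This is at most $1/2$ for $s=cD^{-1/d}$. Hence $\mathbb E\,r(t)\ge s^2/2$.

*(ii)* Let $\delta=\int_n^{n+1}\mathbb E\,r(t)\,dt$. It is positive by (i), and we may assume that it is small. Put $\theta=x(n)$.

Draw $X_0$ from $p(n)$, and run the Markov chain $X_t$ with the filter's generator $\mathsf A$, using fresh randomness. Let $\mathcal G_t$ be generated by $\theta$, $p(n)$, and the chain up to time $t$. Set
$$g(x)=(e^{ix_j})_{j=1}^d,\qquad f(i)=\int g\,d\nu_i,\qquad W=\int_0^1|f(X_s)-g(\theta+s\omega)|\,ds .$$
Jensen's inequality gives $\mathbb EW^2\le\delta$.

Fix $\tau\in(0,1/2]$ with $\tau|\omega|\le1$, and a smooth probability density $\chi$ supported in $(0,\tau)$. Define
$$\bar f=\int\chi(s)e^{s\mathsf A}f\,ds,\qquad \bar g(x)=\int\chi(s)g(x+s\omega)\,ds .$$
The components of $\bar g$ are $c_je^{ix_j}$ with $|c_j|\ge\cos1$, so $\bar g$ is bi-Lipschitz. Integration by parts gives $\mathsf A\bar f=-\int\chi'(s)e^{s\mathsf A}f\,ds$. The Markov property then yields, for $0\le t\le\tau$,
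$$\big|\bar f(X_t)-\bar g(\theta+t\omega)\big|+\Big|\mathsf A\bar f(X_t)-\frac d{dt}\bar g(\theta+t\omega)\Big|\le C\,\mathbb E[W\mid\mathcal G_t]. \tag{C1}$$

By (C1), the martingale $\bar f(X_t)-\bar f(X_0)-\int_0^t\mathsf A\bar f(X_s)\,ds$ has second moment at most $C\delta$ at time $\tau$. Its quadratic variation is the sum of its squared jumps, so
$$\mathbb E\sum_{t\le\tau}|\bar f(X_t)-\bar f(X_{t-})|^2\le C\delta . \tag{C2}$$

By Doob's inequality, there is an event $\Omega$ of probability at least $1/2$ on which the right side of (C1) is at most $C_1\sqrt\delta$ for all $t\le\tau$. Let $\mathcal N$ count the states $i$ for which $\bar f(i)$ lies within $C_1\sqrt\delta$ of the arc $\bar g(\theta+[0,\tau]\omega)$. For fixed $i$, this condition confines $\theta$ to a tube of radius $C\sqrt\delta$ and bounded length. Therefore
$$\mathbb E\,\mathcal N\le CD\,\delta^{(d-1)/2}.$$

On $\Omega$, the chain visits at most $\mathcal N$ states before time $\tau$, and $|\bar f(X_\tau)-\bar f(X_0)|\ge c>0$. Erasing the loops of its path leaves fewer than $\mathcal N$ of the original jumps, with the same total displacement. By Cauchy–Schwarz, the sum in (C2) is at least $c^2/\mathcal N$ on $\Omega$. Hence
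$$\tfrac14\le\mathbb P(\Omega)^2\le\mathbb E\big[1_\Omega/\mathcal N\big]\;\mathbb E\,\mathcal N\le CD\,\delta^{(d+1)/2}.$$
This proves (ii). ∎

## Appendix D: Proofs for harmonic oscillators

Rotate the $j$th pair of components of $y_n$ back by the $j$th angle of $x_n$. The resulting vectors $\eta_n$ are i.i.d. Gaussian with mean $h(0)$ and covariance $\sigma^2\mathrm{Id}$. Put $\Delta(u)=h(u)-h(0)$, so that $h(0)\cdot\Delta=-|\Delta|^2/2$. Then $V_n=-\eta_n\cdot\Delta$, and
$$\varphi_N=P_N\varphi_0,\qquad P_N=M(\beta\eta_N)\cdots M(\beta\eta_1),\qquad M(p)=T(e^{p\cdot\Delta/2}).$$
Here $K=|\Delta|^2=\sum_j(2-2\cos u_j)$. Thus $\lambda_L\le CL^{-2}$ and $r_n\le Ce_{n+1}$. Constants below may depend on $d$, $\sigma$, and the fixed real value of $\beta$.

### 1. Independence of the initial state

**Lemma 8.** *Let $\beta>0$, $L\ge2$, and $\ell=6dL$. For every unit vector $v\in H_L$ and every $N$,*
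$$\mathbb E\log\|P_{N+\ell}v\|\ge\mathbb E\log\|P_N\|-L^8-C(N+L)L^{-3}.$$

*Proof.* We first show that, for all unit vectors $v',v$,
$$\mathbb P\big(|\langle v',P_\ell v\rangle|<e^{-L^8}\big)\le CL^{-6}. \tag{D1}$$
The function $\Phi(\mathbf p)=\langle v',M(p_\ell)\cdots M(p_1)v\rangle$ is entire, and $|\Phi(\mathbf p)|\le\exp(C\sum_k|p_k|)$.

Let $S_j=T(e^{iu_j})$ be the truncated shifts. Each of $\mathrm{Id}$, $S_j$, and $S_j^*$ is a fixed linear combination of $M(0)$ and the first derivatives of $M$ at $0$. By Cauchy's formula, each is an integral of $M$ against a complex measure of total variation at most $C$ on the closed unit ball of $\mathbb C^{2d}$.

For $d=1$, the matrix unit sending mode $k'$ to mode $k$ is $(S^*)^{L-k}S^{2L}(S^*)^{L+k'}$. Taking tensor products, every matrix unit on $H_L$ is a product of $\ell$ factors from $\{\mathrm{Id},S_j,S_j^*\}$. Some matrix unit has a matrix element between $v'$ and $v$ of modulus at least $1/D$. Hence there is a complex point $\mathbf p^0$, with all $|p^0_k|\le1$, at which
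$$|\Phi(\mathbf p^0)|\ge C^{-\ell}/D\ge e^{-C'L}.$$

Let $\mathbf p=(\beta\eta_k)_{k\le\ell}$, and consider the curve
$$\mathbf q(z)=\frac{1+z^2}2\,\mathbf p+\frac{1-z^2}2\big(\operatorname{Re}\mathbf p^0+z\operatorname{Im}\mathbf p^0\big).$$
It is real for real $z$, with $\mathbf q(i)=\mathbf p^0$ and $\mathbf q(1)=\mathbf p$. For a suitable $C$, the random function
$$Y(z)=C\sum_{k\le\ell}(1+|p_k|)-\log|\Phi(\mathbf q(z))|$$
is nonnegative and superharmonic for $|z|<2$. Also $\mathbb EY(i)\le CL$.

Lemma 7, applied to $\mathbb EY$ on this disc, gives a deterministic $z\in[1-L^{-7},1]$ with $\mathbb EY(z)\le CL\log L$. By Markov's inequality, the event $|\Phi(\mathbf q(z))|<e^{-L^8}$ has probability at most $CL^{-6}$.

Each of the $\ell$ independent Gaussian blocks of $\mathbf q(z)$ differs from the corresponding block of $\mathbf p$ by $O(L^{-7})$ in mean and scale. The two joint laws are therefore within $CL^{-6}$ in total variation. This proves (D1).

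Now write $P_{N+\ell}=P'P_\ell$, where $P'$ is an independent copy of $P_N$. If $v'$ is a top right singular vector of $P'$, then
$$\|P_{N+\ell}v\|\ge\|P'\|\,|\langle v',P_\ell v\rangle| .$$
Apply (D1) conditionally on $P'$. On the exceptional event, use the bound
$$\log\|P'\|-\log\|P_{N+\ell}v\|\le C\sum_{k\le N+\ell}|\eta_k|$$
and Cauchy–Schwarz. ∎

### 2. Proof of Theorem 5

Take $N=L^{10}$, and define $F_N$ with the ground state $\varphi_0=v_L$ as initial vector. Differentiating at zero, with (B1) justifying dominated convergence, gives
$$\lim_{\beta'\downarrow0}F_N(\beta')/\beta'=N\lambda_L/2\le CNL^{-2}. \tag{D2}$$

For $|\beta'-\beta|\le N^{-3}$, the laws of $(\beta\eta_n)_{n\le N}$ and $(\beta'\eta_n)_{n\le N}$ are within $CN^{-2}$ in total variation. Under both laws, $\log\|P_Nv_L\|$ is the same function of these vectors and has second moment at most $CN^2$. By Cauchy–Schwarz,
$$|F_N(\beta)-F_N(\beta')|\le C . \tag{D3}$$
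We may assume that $L$ is large enough that $N^{-3}<\beta/2$.

*The case $\beta<\sigma^{-2}$.* Apply Lemma 7 as in Appendix B3, with $\beta_0=\sigma^{-2}$, with $\nu$ uniform on $[\beta-N^{-3},\beta]$, and with $w_0\to1$. By (D2), the average of $F_N$ over that interval is at most $CNL^{-2}\log N$. By (D3),
$$F_N(\beta)\le CNL^{-2}\log L .$$
Since $\|P_N\|\ge\|P_Nv_L\|$, Lemma 8 gives
$$-\mathbb E\log\|P_{N+\ell}v\|^2\le CNL^{-2}\log L$$
for every unit vector $v$. Inequality (B3), with $\varphi_0=v$, proves the first bound.

*The case $\beta=\sigma^{-2}$.* Put $\beta_0=(1+1/L)\sigma^{-2}$. For $b\in[\sigma^{-2},\beta_0]$ and a probability measure $\pi$, let
$$Z=\int e^{b\eta\cdot\Delta}\,d\pi,\qquad s=\int|\Delta|^2\,d\pi,\qquad \chi=(\eta-h(0))\cdot h(0),$$
where $\eta$ has the law of $\eta_n$. Gaussian integration gives
$$\mathbb EZ=\int e^{b(b\sigma^2-1)|\Delta|^2/2}\,d\pi\le1+\frac{Cs}L,$$
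$$\mathbb E[\chi(Z-1)]=-\frac{b\sigma^2}2\int|\Delta|^2e^{b(b\sigma^2-1)|\Delta|^2/2}\,d\pi\le-\frac s2 .$$
Since $\mathbb E[\chi^2(\sqrt Z+1)^2]\le C$, Cauchy–Schwarz gives $\mathbb E(\sqrt Z-1)^2\ge cs^2$. The inequality $\log Z\le Z-1-(\sqrt Z-1)^2$ now shows that
$$\mathbb E\log Z\le Cs/L-cs^2\le C'L^{-2}. \tag{D4}$$
When $b=\sigma^{-2}$, we have $\mathbb EZ=1$, and the same argument gives $\mathbb E\log Z\le-cs^2$.

For a complex strength $\beta'$ with real part $b$, the ratio $\|\varphi_n\|^2/\|\varphi_{n-1}\|^2$ is at most $Z$, with $\pi=|\hat\varphi_{n-1}|^2\mu$. Recall also that $F_N\ge0$ when $0\le b\le\sigma^{-2}$. Thus, for a suitable $C$, the function
$$F_N(\beta')+CNL^{-2}\operatorname{Re}\beta'$$
is nonnegative and superharmonic on the disc with diameter $(0,\beta_0)$. Its slope at zero is $O(NL^{-2})$.

On $[\beta-N^{-3},\beta]$ we have $1-|w|\ge c/L$. Lemma 7 and (D3) therefore give $F_N(\beta)\le CNL^{-1}\log L$. Lemma 8 transfers this bound to every initial vector. Using $\mathbb E\log Z\le-cs^2$ at each step, we obtain
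$$\sum_{n\le N+\ell}\mathbb E\,e_n^2\le CNL^{-1}\log L .$$
Cauchy–Schwarz proves the second bound.

In both cases, later windows follow by conditioning on the true state and the wavefunction at the start of the window. ∎

*The data-driven assertion.* Suppose that the bound with $2C$ failed on the first window along a sequence of training sizes tending to infinity, for some initial points and unit wavefunctions. By compactness, we may assume that these initial data converge. The laws of the $N_L$ observations then converge in total variation.

For each fixed observation record, the normalized wavefunctions converge, because the limiting matrices are invertible. (An approximate wavefunction that vanishes may be reset arbitrarily.) Positivity and unitality make the errors uniformly bounded, and make the approximations of $T$ converge uniformly on compact sets of continuous functions. Dominated convergence then contradicts Theorem 5. Conditioning again extends the bound to all windows. ∎

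### 3. Proof of Proposition 6

Let $d=1$ and $\beta=1/\sigma$. Then $\beta\eta_n=\beta h(0)+\zeta_n$, where the $\zeta_n$ are standard Gaussian vectors in $\mathbb R^2$. Put $\tilde M(p)=T(e^{p\cdot h/2})$. For $z\in\mathbb C$, define
$$f_L(z)=\lim_{N\to\infty}\frac1N\,\mathbb E\log\big\|\tilde M(zh(0)+\zeta_N)\cdots\tilde M(zh(0)+\zeta_1)\big\| .$$
By subadditivity, this is a decreasing limit along $N=2^j$, so $f_L$ is subharmonic. It is bounded above on the unit disc, uniformly in $L$. It is also even, since translation by $\pi$ conjugates $\tilde M(p)$ to $\tilde M(-p)$.

We first bound $f_L(0)$ by Herman's method [9]. The directions of the $\zeta_n$ are uniform and independent of their lengths. At $z=0$, the product therefore has the same norm as a product of the matrices $\tilde M(|\zeta_n|h(0))$ separated by independent uniform translations.

Up to a scalar of modulus one, each translation is $\operatorname{diag}(1,w,\dots,w^{2L})$ with $w$ uniform on the unit circle. The submean inequality lets us replace each $w$ by $0$, leaving the projection onto an extreme Fourier mode. Every diagonal entry of $T(f)$ equals $\int f\,d\mu$, so
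$$f_L(0)\ge\mathbb E\log\int e^{|\zeta_1|\cos(u)/2}\,d\mu(u)=:c_0>0\qquad\text{for every }L. \tag{D5}$$

Suppose that the proposition is false. Then $\mathcal E_L(\beta)\to0$ for all $\beta=1/\sigma$ in some interval $(0,\beta_1)$, with $\beta_1<1$. In (B2) we now have $a=(\beta-1)/2\ge-1/2$. Hence
$$\mathbb E\log\|P_N1\|^2\le C\sum_{n\le N}\mathbb E\,e_n .$$
Lemma 8 and the identity $M(p)=e^{-p\cdot h(0)/2}\tilde M(p)$ give
$$f_L(\beta)\le\beta/2+C\mathcal E_L(\beta)+CL^{-3}.$$
Thus $\limsup_Lf_L(z)\le|z|/2$ for real $z$ with $0<|z|<\beta_1$.

Apply the Poisson inequality on the upper and lower half-discs of radius $\beta_1$, followed by Fatou's lemma. In each half-disc, $\limsup_Lf_L$ is bounded by a bounded harmonic function with boundary values $|z|/2$ on the diameter. These harmonic functions tend to zero at the origin. The submean inequality on small circles about the origin, and Fatou's lemma again, give $\limsup_Lf_L(0)\le0$. This contradicts (D5). ∎
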